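# Exact Controllability of a Hessian-Free Algorithm for Optimization Problems with Nonlinear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Lazar and Butler proposed a Hessian-free iteration for minimum-norm problems with nonlinear equality constraints. They asked how to make it reach a global minimum, and which choice of its scalar interpolation coefficient is fastest. This paper treats the coefficient as a real control input and proves that the iteration is exactly controllable. For a generic problem with a connected feasible set, finitely many coefficients different from one produce quadratic convergence to a global minimizer, from every feasible point that is not already stationary. Near the minimizer, $n-m$ such coefficients suffice for $n$ variables and $m$ constraints. When the feasible set is also compact, random coefficients find the global minimum almost surely. For gradient descent on a generic coercive analytic function, the points reachable with positive step sizes form exactly the smallest invariant affine subspace through the initial point.

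## I. INTRODUCTION

Minimum-norm problems with nonlinear equality constraints occur in curve fitting and in the control of electrical machines. Nguyen, Lazar and Butler [1] solve them by interpolating, with a coefficient $\alpha$, between the generalized Newton update and the minimum-norm solution of the linearized constraints. The result is a first-order sequential quadratic programming method, closely related to landing methods [3]. With a suitable constant coefficient it converges locally at a linear rate [2]. Two questions are left open in [1]: how to obtain a global minimum, and how to choose $\alpha$ for the fastest convergence.

Both questions concern what one scalar can do to an $n$-dimensional nonlinear iteration. This is understood for linear iterations. On a strictly convex quadratic, gradient descent terminates if its step sizes are the reciprocals of the Hessian eigenvalues [4], [5, Thm. 2.4]. Step sizes built from estimates of these eigenvalues can converge superlinearly on quadratics [6]. The system $y^+=(I-h\Lambda)y$, with $\Lambda$ diagonal with distinct nonzero entries, is controllable off the coordinate hyperplanes [7]. The view of a numerical iteration as a control system is developed in [8], [9].

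Less is known for nonlinear iterations. The general discrete-time theory [10] gives conditions for reachable sets to have interior, but does not place a minimizer in them. Josz and Ouyang [11] show that gradient descent can converge to any local minimum of a smooth semialgebraic function, from a suitably chosen initial point.

In this paper the initial point is given, and only the coefficients are chosen. Four results are proved.

1. Near a stationary point with distinct nonzero reduced Hessian eigenvalues, at most $n-m$ coefficients different from one give quadratic convergence from every initial point (Theorem IV.3). In particular, $n$-step termination of gradient descent holds locally for nonquadratic functions.
2. For a generic problem, the iteration can be steered from any nonstationary point of a connected feasible set to any other point of it (Theorems IV.7 and IV.8).
3. For gradient descent on a generic coercive analytic function, the reachable set is determined exactly (Theorem IV.9).
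4. On a compact connected feasible set, an explicit random rule finds the global minimum of a generic problem almost surely (Theorem IV.10).

The first three are existence results, in which the coefficients depend on the target. The fourth uses only quantities that the iteration already evaluates. The coefficients range over the real numbers, whereas [1] takes $0<\alpha<1$.

Removing one eigencomponent per step is the classical idea from the quadratic case. The new difficulty is that nonlinear terms recreate components already removed, and can dominate components that are initially small. It is handled by propagating a whole family of reachable points, whose dimension grows by one at each step.

Sections II and III give the notation and the problem. Section IV contains the results and proofs, Section V gives two examples, and Section VI concludes.

## II. NOTATION

The 2-norm is $\|\cdot\|$. The maximum norm and its induced matrix norm are $|\cdot|$. Gradients are columns, $D$ denotes the derivative, and smooth means $C^\infty$. For $S\subseteq\{1,\dots,d\}$, the complement is $S^c$, and $y\in\mathbb R^d$ is written $(y_S,y_{S^c})$. The all-ones vector is $\mathbf 1$. The letter $C$ denotes positive constants that may change from line to line.

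## III. PROBLEM FORMULATION

**Problem III.1.**
$$\min_x f(x)\quad\text{subject to}\quad F(x)=0 .$$

Here $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are smooth, and $0\le m<n$. The Jacobian $J=DF$ is assumed to have rank $m$ on $M=F^{-1}(0)$, so $M$ is a manifold of dimension $d=n-m$. Wherever $J$ has rank $m$, put
$$T=J^T(JJ^T)^{-1},\qquad P=I-TJ,\qquad N(x)=x-T(x)F(x),\qquad g=P\nabla f .$$
The iteration is
$$x_{k+1}=N(x_k)-h_k\,g(x_k),\qquad h_k=1-\alpha_k. \tag{1}$$
For $f=\frac12x^Tx$ it becomes the iteration of [1],
$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)T(x_k)J(x_k)x_k-T(x_k)F(x_k).$$
For $m=0$ it is gradient descent with step sizes $h_k$.

**Definition III.2.** A *move* is a step with $\alpha_k\ne1$, and its *length* is $|h_k|\,\|g(x_k)\|$. The point $x_0$ can be *steered* to $z\in M$ if, for some coefficient sequence with finitely many moves, the iterates are defined and converge to $z$.

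By Lemma IV.1 below, the convergence is then Q-quadratic. For $m=0$, the point $z$ is reached exactly.

A Karush–Kuhn–Tucker (KKT) point is a point $c\in M$ with $g(c)=0$. Let $\mu$ be its multiplier, $L=f+\mu^TF$ and $W=\nabla^2L(c)$. Choose an orthonormal basis $U=[u_1,\dots,u_d]$ of $\ker J(c)$ such that
$$U^TWU=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d).$$
Near $c$, points of $M$ are identified with their coordinates $y=U^T(x-c)$. Let $\tilde f(y)$ be the objective in these coordinates. Then $\nabla\tilde f(0)=0$ and $\nabla^2\tilde f(0)=\Lambda$.

**Definition III.3.** The KKT point $c$ is *simple* if the $\lambda_i$ are nonzero and distinct. It is *coupled* if, in addition, for every nonempty proper subset $S\subset\{1,\dots,d\}$ there are $i,j\in S$ and $l\notin S$ with $\partial_i\partial_j\partial_l\tilde f(0)\neq0$.

## IV. PROPOSED CHOICE OF COEFFICIENTS

This section first reviews the steps with $\alpha_k=1$. It then constructs the moves, locally and globally, and ends with the random rule.

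### A. Generalized Newton method

Let $\mathcal U$ be the set of $x$ whose iterates $N^k(x)$ are defined and converge to a point $\rho(x)\in M$. The next lemma is essentially known [12], [13]. A proof is included for completeness.

**Lemma IV.1.** *The set $\mathcal U$ is an open neighborhood of $M$. The map $\rho$ is smooth, $D\rho=P$ on $M$, and $N^k\to\rho$ with all derivatives, uniformly on compact subsets of $\mathcal U$. Near any point of $M$,*
$$\|x-\rho(x)\|\le C\|F(x)\|,\qquad \|N(x)-\rho(x)\|\le C\|x-\rho(x)\|^2. \tag{2}$$

*Proof.* Taylor's formula gives $F(N(x))=B(x)[F(x),F(x)]$, where the bilinear map $B(x)$ is smooth in $x$ near $M$. Fix $p\in M$ and $r\geq1$. On the unit ball put $X_k(w)=N^k(p+\varepsilon w)$ and $e_k=\|F\circ X_k\|_{C^r}$. As long as $\|X_k-p\|_{C^r}$ is below a fixed small constant,
$$e_{k+1}\le Ce_k^2,\qquad \|X_{k+1}-X_k\|_{C^r}\le Ce_k .$$
Both $e_0$ and $\|X_0-p\|_{C^r}$ are $O(\varepsilon)$. For small $\varepsilon$, induction shows that these bounds hold for all $k$, and that $X_k$ converges in $C^r$ to a map into $M$.

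The same bounds, taken pointwise, give the first inequality in (2). Applying it at $N(x)$ gives the second. For any $x\in\mathcal U$, some $N^j$ maps a neighborhood of $x$ into one of these balls, so the convergence extends to $\mathcal U$. Finally, $DN^k=P$ on $M$ for $k\ge1$. ∎

For $y\in M$ with $y-hg(y)\in\mathcal U$, define the *reduced step*
$$G_h(y)=\rho\big(y-hg(y)\big).$$
Its length is $|h|\,\|g(y)\|$. It describes one move made after many Newton steps. Indeed, by Lemma IV.1,
$$\rho\Big(N^{k+1}(x)-h\,g\big(N^k(x)\big)\Big)\longrightarrow G_h(\rho(x))\qquad(k\to\infty), \tag{3}$$
with all derivatives, locally uniformly in $(x,h)$ where the right side is defined.

In coordinates at a KKT point $c$, and for bounded $h$,
$$G_h(y)=y-h\nabla\tilde f(y)+O(|y|^3). \tag{4}$$
To see this, write the point with coordinates $y$ as $x(y)=c+Uy+\nu(y)$, where $U^T\nu=0$ and $\nu=O(|y|^2)$. Since $g$ is tangent to $M$, we have $\nabla\tilde f=(I+D\nu^TD\nu)U^Tg$. Hence $U^Tg=\nabla\tilde f+O(|y|^3)$. At $x'=x-hg$ we have $F(x')=O(|y|^2)$ and $U^TT(x')=O(|y|)$. The first Newton step therefore changes the coordinates by $O(|y|^3)$, and the later ones by $O(|y|^4)$ in total.

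As $G$ is smooth, (4) implies
$$G_h(y)=(I-h\Lambda)y+E(y,h),\qquad |E|+|\partial_hE|\le C|y|^2,\quad |D_yE|\le C|y|. \tag{5}$$

### B. Local steering

Fix a simple KKT point $c$. Fix any $\omega>0$ less than half the smallest distance between the numbers $0,1/\lambda_1,\dots,1/\lambda_d$. A step has *type $i$* if $|h-1/\lambda_i|<\omega$, and *type $0$* if $|h|<\omega$.

An *$S$-sheet with constant $K\ge1$* is a graph
$$\{(b,\psi(b)):\ b\in\mathbb R^S,\ |b|\le R\},\qquad R>0,$$
where $\psi$ is smooth and $K$-Lipschitz with values in $\mathbb R^{S^c}$, and $|\psi(0)|\le KR$. Its *offset* is $|\psi(0)|$.

A single point is an $\emptyset$-sheet with constant $1$. A sheet with zero offset contains $c$. If $S=\{1,\dots,d\}$, the offset is zero and the sheet is a neighborhood of $c$.

**Lemma IV.2.** *For every $K\ge1$ there are $K'\ge1$ and $a_0>0$ with the following property. Take an $S$-sheet with constant $K$ and offset $a\in(0,a_0]$, and an index $i\notin S$ with $|\psi_i(0)|\ge a/K$. Then there is an $(S\cup\{i\})$-sheet with constant $K'$ and offset at most $K'a$ whose points have the form*
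$$G_h(b,\psi(b)),\qquad |b|\le a/K,\quad h\text{ of type }i, \tag{6}$$
*with $(b,h)$ depending smoothly on the point. The same holds if the map (6) is replaced by any smooth map sufficiently close to it in $C^1$.*

*Proof.* Constants in this proof depend only on $K$, $\omega$ and the problem. Put $S'=S\cup\{i\}$, $\hat\psi(\beta)=\psi(a\beta)/a$ and $h=(1-u)/\lambda_i$. Let $p=(\beta,u)$ range over the cube $|p|\le\sigma$, where $\sigma\le1/K$ is small enough that $h$ has type $i$. On this cube $|\hat\psi|\le2$. By (5),
$$\Phi(p):=a^{-1}G_h\big(a\beta,\psi(a\beta)\big)=(I-h\Lambda)\big(\beta,\hat\psi(\beta)\big)+e(p),\qquad \|e\|_{C^1}\le Ca .$$
The components of the first term with indices in $S'$ are
$$\big(1-(1-u)\lambda_l/\lambda_i\big)\beta_l\quad(l\in S),\qquad u\,\hat\psi_i(\beta).$$
Let $A$ be the diagonal matrix with entries $1-\lambda_l/\lambda_i$, $l\in S$, and $\hat\psi_i(0)$. The eigenvalues are distinct and $|\hat\psi_i(0)|\ge1/K$, so $|A^{-1}|\le C$. Therefore
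$$|A^{-1}D\Phi_{S'}-I|\le C(\sigma+a),\qquad |A^{-1}\Phi_{S'}(0)|\le Ca .$$
Choose $\sigma$, and then $a_0$, so that these bounds are at most $1/4$ and $\sigma/8$. After a sufficiently small $C^1$ perturbation they are at most $1/2$ and $\sigma/4$.

If $|w|\le\sigma/(8|A^{-1}|)$, then
$$p\mapsto p-A^{-1}\big(\Phi_{S'}(p)-w\big)$$
is a contraction of the cube into its interior. Its fixed point $p(w)$ is smooth and $2|A^{-1}|$-Lipschitz in $w$, and $\Phi_{S'}(p(w))=w$.

Define the new sheet by $\psi^{\rm new}(aw)=a\,\Phi_{(S')^c}(p(w))$. Since $\|\Phi\|_{C^1}\le C$, its Lipschitz constant is at most $C$, its offset is at most $Ca$, and its radius is at least $a/C$. This determines $K'$. ∎

**Theorem IV.3.** *Let $c$ be a simple KKT point. Every $x_0$ in some neighborhood of $c$ in $\mathbb R^n$ can be steered to $c$ with at most $d=n-m$ moves. The coefficient of each move is within $\omega$ of one of the numbers $1-1/\lambda_i$.*

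*Proof.* Say that a sheet is realized with $j$ moves if there is a smooth family $x(b)\in\mathcal U$ with $\rho(x(b))=(b,\psi(b))$, where each $x(b)$ is obtained from $x_0$ by finitely many steps of (1), at most $j$ of them moves. The $\emptyset$-sheet $\{\rho(x_0)\}$ is realized with no move.

Suppose an $S$-sheet with small positive offset is realized with $|S|$ moves. Choose $i$ maximizing $|\psi_i(0)|$. Apply $k$ Newton steps to $x(b)$, followed by one move of type $i$. By (3), for large $k$ the Newton limit of the result is as close as we wish in $C^1$ to the map (6). Lemma IV.2 then gives an $(S\cup\{i\})$-sheet realized with $|S|+1$ moves.

The successive constants $K_0=1,K_1,\dots,K_d$ do not depend on $x_0$, and the $j$th offset is at most $K_1\cdots K_j$ times the initial one. So if $x_0$ is close enough to $c$, the lemma applies whenever the offset is positive. After at most $d$ applications the offset is zero, that is, $\rho(x(0))=c$. Use the coefficients that produce $x(0)$, and put $\alpha_k=1$ afterwards. ∎

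The same induction, with reduced steps in place of (3), gives the following fact.

> **(★)** If $y\ne c$ is close to $c$, there are a nonempty $S$ and an $S$-sheet with zero offset all of whose points are reached from $y$ by reduced steps with types in $S$. These steps stay within $C|y|$ of $c$.

For $m=0$ the proof needs only $f\in C^2$. The sheets are then $C^1$, and $\|e\|_{C^1}\to0$ as $a\to0$. Thus gradient descent with positive step sizes can minimize exactly, from every initial point, any strongly convex $C^2$ function whose Hessian at the minimizer has distinct eigenvalues.

**Remark IV.4.** Theorem IV.3 is sharp in three respects.

*(a) With bounded coefficients, $d$ moves are needed for every problem.* Start at the point of $M$ with coordinates $t\mathbf 1$ and make fewer than $d$ moves. The iterates stay within $O(t)$ of $c$ and within $O(t^2)$ of $M$. The limit is therefore $t\,\pi(\Lambda)\mathbf 1+O(t^2)$, where $\pi$ is a polynomial of degree less than $d$ with $\pi(0)=1$. Lagrange interpolation gives $\max_i|\pi(\lambda_i)|\ge1/C$, so the limit is not $c$ for small $t>0$.

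*(b) In general, no coefficients give an order above two.* Let $m=1$ and $\nabla^2F\succeq\kappa I$ with $\kappa>0$. Since $J(x_k)(x_{k+1}-x_k)=-F(x_k)$,
$$F(x_{k+1})\ge\tfrac\kappa2\|x_{k+1}-x_k\|^2\ge\tfrac\kappa2\,F(x_k)^2/\|J(x_k)\|^2 .$$
Any nonconstant sequence of iterates converging to $c$ thus satisfies $\|x_k-c\|\ge\exp(-C2^k)$ for large $k$.

*(c) Distinct eigenvalues are needed for the bound $d$.* Let $m=0$ and $n=2$. In polar coordinates, take $f=r^2/2+e^{-1/r^2}\chi(\theta)$, where $\chi$ is smooth and periodic with $\chi'>0$ outside the sector $|\theta|\le0.1$. Start at $\theta=-\pi/2$ with $r$ small. The gradient line through this point misses the origin and the sector. The gradient is nowhere radial on that line, so two steps cannot reach the origin.

### C. Global steering

The next two lemmas show that the iteration can leave a coupled KKT point in any direction.

**Lemma IV.5.** *Let $c$ be simple, let $S\neq\emptyset$, and let $v^\circ\in\mathbb R^d$ have $v^\circ_l\ne0$ for all $l\in S$. There are a constant $K$ and a smooth map $\Theta(t,v)\in\mathbb R^{S^c}$, defined near $(0,v^\circ)$, such that:*

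*(i) $\Theta(0,v)=Bv_{S^c}$ for an invertible matrix $B$;*

*(ii) for $t>0$, reduced steps with types in $S$, one of each type, lead from $tv$ to every point of an $S$-sheet with constant $K$ and $\psi(0)=t\Theta(t,v)$. The steps depend smoothly on that point.*

*Proof.* For $h=(h_l)_{l\in S}$, let $\Phi(t,v,h)$ be $t^{-1}$ times the result of applying the steps $G_{h_l}$ to $tv$ in a fixed order. By (5), $\Phi$ extends smoothly to $t=0$, with
$$\Phi(0,v,h)=\prod_{l\in S}(I-h_l\Lambda)\,v .$$
At $t=0$ and $h_l=1/\lambda_l$ we have $\Phi_S=0$. There $D_h\Phi_S$ is diagonal, with the nonzero entries
$$-\lambda_lv_l\prod_{j\in S\setminus\{l\}}(1-\lambda_l/\lambda_j).$$
The implicit function theorem solves $\Phi_S=w$ as $h=h(t,v,w)$, for $w$ in a fixed small cube. Put
$$\psi(tw)=t\,\Phi_{S^c}\big(t,v,h(t,v,w)\big),\qquad \Theta(t,v)=\Phi_{S^c}\big(t,v,h(t,v,0)\big).$$
This gives (ii). It also gives (i), with $B=\prod_{l\in S}(I-\Lambda_{S^c}/\lambda_l)$. ∎

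**Lemma IV.6.** *Let $c$ be simple, and let $\Gamma$ be an $S$-sheet with zero offset, where $S$ is nonempty and proper. At least one of the following holds.*

*(a) From some point of $\Gamma$, reduced steps lead to every point of an $S'$-sheet with zero offset, where $S'\supsetneq S$. The steps have types in $S'$, except one of type $0$ with $h\ge0$. They can be kept arbitrarily close to $c$.*

*(b) For all small $t>0$ and $h\ge0$, and all $w$ near $\mathbf 1$, the point $y=(tw,\psi(tw))$ satisfies*
$$\psi\big([G_h(y)]_S\big)=[G_h(y)]_{S^c}. \tag{7}$$

*If (b) holds, then $D\psi(0)=0$ and $c$ is not coupled.*

*Proof.* The map $v(t,w,h)=t^{-1}G_h(tw,\psi(tw))$ extends smoothly to $t=0$. Apply Lemma IV.5 with $v^\circ=v(0,\mathbf 1,0)$.

Suppose $\Theta(t,v(t,w,h))\ne0$ at points arbitrarily close to $(0,\mathbf 1,0)$ with $t>0$ and $h\ge0$. Then we reach $S$-sheets with a fixed constant and arbitrarily small positive offset. Applying Lemma IV.2 repeatedly, as in Theorem IV.3, gives (a).

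Otherwise $\Theta(t,v(t,w,h))=0$ at all such points near $(0,\mathbf 1,0)$. By (i) and the implicit function theorem, a zero $(t,v)$ of $\Theta$ near $(0,v^\circ)$ is determined by $(t,v_S)$. Put $w'=v_S(t,w,h)$. The vectors $v(t,w,h)$ and $v(t,w',0)$ both give zeros and have the same $S$-part, so they are equal. This is (7).

Assume (b), and let $\psi_p$ be the homogeneous Taylor term of $\psi$ of degree $p$. Expand (7) in $t$ using (4). The coefficients give polynomial identities on an open set of $(w,h)$, which therefore hold everywhere.

At order $t$ we obtain $\psi_1\Lambda_S=\Lambda_{S^c}\psi_1$. The eigenvalues are distinct, so $\psi_1=0$. At order $t^2$ we obtain
$$\psi_2\big((I-h\Lambda_S)w\big)=(I-h\Lambda_{S^c})\psi_2(w)-h\gamma(w),$$
where
$$\gamma_l(w)=\tfrac12\sum_{i,j\in S}\partial_i\partial_j\partial_l\tilde f(0)\,w_iw_j,\qquad l\notin S.$$
The coefficient of $h^2$ gives $\psi_2(\Lambda_Sw)=0$. Hence $\psi_2=0$, and then $\gamma=0$. So $c$ is not coupled. ∎

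**Theorem IV.7.** *Assume that*

*(i) $M$ is connected;*

*(ii) the sublevel sets of $f$ on $M$ are compact;*

*(iii) every KKT point is coupled.*

*Let $x_0\in\mathcal U$ be such that $\rho(x_0)$ is not a KKT point. Then $x_0$ can be steered to every $z\in M$, in particular to a global minimizer. For any $\delta>0$, all moves can be taken of length less than $\delta$.*

*Proof.* All reduced steps below have length less than $\delta$.

*Step 1: near a KKT point.* Let $y\neq c$ be close to a KKT point $c$. Apply (★), and then Lemma IV.6(a) until $S=\{1,\dots,d\}$. This shows that reduced steps lead from $y$ to every point of some neighborhood of $c$.

*Step 2: density.* Let $\mathcal R$ be the set of non-KKT points reached from $\rho(x_0)$ by reduced steps, and let $Z$ be its closure. Let $\varphi_s$ be the flow of $-g$ on $M$.

We have $G_0=\mathrm{id}$ and $\partial_hG_h|_{h=0}=-g$, so $G_h$ is a consistent one-step scheme for this flow. Hence $(G_{s/k})^k\to\varphi_s$ locally uniformly on the domain of $\varphi_s$, for either sign of $s$. The non-KKT points form an open flow-invariant set. It follows that $\varphi_s(y)\in Z$ whenever it is defined, first for $y\in\mathcal R$ and then, by continuity, for $y\in Z$.

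Take $y\in Z$. By (ii), and because KKT points are isolated, $\varphi_s(y)$ converges to a KKT point $c\in Z$ as $s\to\infty$. So $\mathcal R$ has points arbitrarily close to $c$, and by Step 1 the set $Z$ contains a neighborhood of $c$. For large $s$, the map $\varphi_s$ sends a neighborhood of $y$ into it. Applying $\varphi_{-s}$ shows that this neighborhood of $y$ lies in $Z$. Thus $Z$ is nonempty, closed and open, and $Z=M$ by (i).

*Step 3: exact arrival.* Let $c=\lim_{s\to\infty}\varphi_s(z)$. Apply Lemma IV.5 at $c$ with $S=\{1,\dots,d\}$ and $v^\circ=\mathbf 1$. The points $tv$ with $t>0$ small and $v$ near $\mathbf 1$ form an open set, which meets $\mathcal R$. So each point $w$ of some cube around $c$ is reached from $\rho(x_0)$ by a fixed number of reduced steps that depend continuously on $w$.

Choose $s$ with $\varphi_s(z)$ in the interior of this cube. Choose a closed ball $\mathcal B$ in the cube, centered at $\varphi_s(z)$, on which $\varphi_{-s}$ is defined. Append $k$ reduced steps with $h=-s/k$, for large $k$. Then use (3) to replace each reduced step by sufficiently many Newton steps followed by one move.

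The Newton limit $Y(w)$ of the final iterate is continuous on $\mathcal B$, and can be made as close as we wish to $\varphi_{-s}(w)$, uniformly in $w$. Then
$$w\mapsto \varphi_s(z)+w-\varphi_s(Y(w))$$
maps $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and there $Y(w)=z$. ∎

If $M$ is disconnected, the proof applies to the component containing $\rho(x_0)$. For the objective of [1], condition (ii) always holds. Condition (iii) is generic, already among quadratic constraints.

**Theorem IV.8.** *Let $f=\frac12x^Tx$, let $m\ge1$, and let $F_0$ be smooth. For Lebesgue-almost every polynomial map $\vartheta:\mathbb R^n\to\mathbb R^m$ of degree at most two, the Jacobian of $F=F_0+\vartheta$ has rank $m$ on $M$, and every KKT point is coupled.*

*Proof.* Sard's theorem, applied to the constant term of $\vartheta$, gives the rank condition for almost every $\vartheta$. Also $F(0)\ne0$ for almost every $\vartheta$.

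The data $(x,F(x),J(x),D^2F(x))$ are smooth coordinates on the space of pairs $(x,\vartheta)$. The conditions
$$x\ne0,\qquad F(x)=0,\qquad \operatorname{rank}J(x)=m,\qquad x\in\operatorname{range}J(x)^T$$
define a manifold $\mathcal K$ of codimension $n$. Its dimension equals that of the space of $\vartheta$, so its projection to that space maps null sets to null sets. By Fubini's theorem, it suffices to fix $x$ and $J(x)$ and to show that $x$ is coupled for almost every $D^2F(x)$.

Since $x\ne0$, the multiplier $\mu$ is nonzero. The reduced Hessian is then a surjective affine function of the tangent–tangent block of $D^2F(x)$. For almost every such block, the $\lambda_i$ are distinct and differ from $0$ and $1$.

Fix such a block, and put $\nu_{ij}=\partial_i\partial_j\nu(0)=-T\,D^2F[u_i,u_j]$. These are normal vectors, and $\nu_{ii}\neq0$ because $\lambda_i=1+\mu^TD^2F[u_i,u_i]\ne1$. Expanding $\tilde f(y)=L(x+Uy+\nu(y))$ gives, for $l\ne i$,
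$$\partial_i^2\partial_l\tilde f(0)=u_l^TW\nu_{ii}+2u_i^TW\nu_{il}+\mu^TD^3F_0[u_i,u_i,u_l].$$
The normal components of $Wu_1,\dots,Wu_d$ are jointly a surjective linear function of the tangent–normal block. So each of these third derivatives is a nonconstant affine function of that block, and almost everywhere none of them vanishes. ∎

### D. Gradient descent

Let $m=0$. Call an affine subspace $V$ *invariant* if $\nabla f(x)$ is parallel to $V$ for all $x\in V$. Let $V(x_0)$ be the smallest invariant affine subspace containing $x_0$. Any method that moves in the span of its past gradients stays in $V(x_0)$. This includes momentum and conjugate gradient methods.

**Theorem IV.9.** *Let $f$ be real analytic with compact sublevel sets, and let every critical point be simple. Then the set of points reached from $x_0$ by finitely many gradient steps with positive step sizes is exactly $V(x_0)$. It equals $\mathbb R^n$ for all $x_0$ outside a countable union of proper affine subspaces.*

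*Proof.* A minimizer of $f$ on an invariant subspace $V$ is a critical point of $f$. At any critical point in $V$, the Hessian preserves the direction space of $V$, so that space is spanned by eigenvectors. Critical points are isolated, so there are only countably many invariant subspaces. The second assertion therefore follows from the first.

The same observation shows that the restriction of $f$ to $V(x_0)$ satisfies the hypotheses. We may thus assume $V(x_0)=\mathbb R^n$ with $n\ge1$. Let $\mathcal R$ be the reachable set, and let $c$ minimize $f$ on its closure. The closure is invariant under positive steps, so $c$ is critical.

The result of $k$ steps is analytic in $(h_1,\dots,h_k)\in\mathbb R^k$ and equals $x_0$ at $h=0$. It therefore lies in a given proper invariant subspace only for a null set of step sizes. Hence there are points $y\in\mathcal R$ arbitrarily close to $c$ that lie in no proper invariant subspace. Fix one. In particular $y\ne c$.

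Starting from $y$, apply (★), and then Lemma IV.6(a) as long as possible, with one change in the choice of indices. The point $p=(0,\psi(0))$ of each sheet belongs to $\mathcal R$, so $f(p)\ge f(c)$ and
$$\sum_l\lambda_lp_l^2\ge-C|p|^3 .$$
For small $p\ne0$ there is therefore an index $i$ with $\lambda_i>0$ and $|p_i|\ge|p|/C$. Use this index in every application of Lemma IV.2, enlarging $K$ if necessary. By induction, all nonzero step sizes are positive and all sheets lie in $\mathcal R$. The sheets are analytic, by the analytic implicit function theorem.

Suppose the process ends with a proper set $S$. Then (7) holds and $\psi_1=0$. Now $G_h=\mathrm{id}-h\nabla\tilde f$ exactly, so the right side of (7) is affine in $h$. If $\psi_r$, with $r\ge2$, were the first nonzero Taylor term of $\psi$, the coefficient of $t^rh^r$ on the left would be the nonzero polynomial $\psi_r(-\Lambda_Sw)$. Hence $\psi\equiv0$.

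By (7), $[\nabla\tilde f(b,0)]_{S^c}$ then vanishes on an open set of $b$, and so for all $b$. Thus $V=c+\operatorname{span}\{u_i:i\in S\}$ is invariant. For points $v$ near $c$ this gives
$$[G_h(v)]_{S^c}=\big(I-h\Lambda_{S^c}+O(|v|)\big)\,v_{S^c}.$$
The matrix is invertible for steps of type $0$ or of a type in $S$, so such steps cannot enter $V$ from outside. But such steps lead from $y$ to $c\in V$ while staying near $c$. Hence $y\in V$, a contradiction.

So $S=\{1,\dots,n\}$, and $\mathcal R$ contains a neighborhood of $c$. Given $z\in\mathbb R^n$, consider the equation
$$\tau w-\tau^{-1}\nabla f(c+\tau w)=z-c .$$
It extends smoothly to $\tau=0$, where it reads $-\nabla^2f(c)w=z-c$. The implicit function theorem gives a bounded solution $w(\tau)$ for small $\tau>0$. The point $c+\tau w(\tau)$ then lies in $\mathcal R$, and one step of size $1/\tau$ takes it to $z$. ∎

### E. Random coefficients

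The following rule needs no information about the target:
$$\alpha_k=1-\frac{\xi_k}{\|g(x_k)\|},\qquad \xi_k\ \text{independent and uniform on }[-\delta,\delta]. \tag{8}$$
Let $\hat x_k$ minimize $f+\|F\|^{1/2}$ among $x_0,\dots,x_k$.

**Theorem IV.10.** *Let $M$ be compact and connected, and let every KKT point be coupled. Let $\delta>0$ be sufficiently small, and suppose $\operatorname{dist}(x_0,M)\le\delta^{3/2}$ and $g(x_0)\ne0$. Then:*

*(i) the iteration (1), (8) is almost surely well defined;*

*(ii) for every open set $\mathcal O\subseteq\mathbb R^n$ meeting $M$, the first time at which $x_k\in\mathcal O$ has an exponential tail, uniformly in $x_0$;*

*(iii) almost surely, the distance from $\hat x_k$ to the set of global minimizers tends to zero.*

*Proof.* Let $\mathcal T=\{x:\operatorname{dist}(x,M)\le\delta^{3/2}\}$, which lies in $\mathcal U$. Let $\mathcal X$ be the compact set of pairs $(x,u)$ with $x\in\mathcal T$ and $u$ a unit vector in $\ker J(x)$. For such a pair put $\ell(\xi)=N(x)-\xi u$, for $|\xi|\le\delta$.

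Since $J(x)(\ell(\xi)-x)=-F(x)$, we have $\|F(\ell(\xi))\|\le C\delta^2$. By (2), $\ell(\xi)\in\mathcal T$ for small $\delta$. So the iterates stay in $\mathcal T$.

For small $\delta$, any zero of $g$ in $\mathcal T$ is close to a KKT point $c$. There $Dg(c)=P(c)W$ is injective on $\ker J(c)$. So $g(\ell(\xi))$ has nonzero derivative at each of its zeros, and it has finitely many. This proves (i).

Next, $\frac{d}{d\xi}\rho(\ell(\xi))=-u+O(\delta)$, and there are finitely many KKT points. So for each $(x,u)\in\mathcal X$ there is $\xi_0\in(-\delta,\delta)$ such that $\rho(\ell(\xi_0))$ is not a KKT point. By Theorem IV.7, finitely many further steps with $\xi_k=h_k\|g(x_k)\|\in(-\delta,\delta)$ lead into $\mathcal O$.

The map $(x,\xi)\mapsto N(x)-\xi g(x)/\|g(x)\|$, with the convention $0/0=0$, is continuous wherever $g(x)\ne0$ or $\xi=0$. Each of these further steps is of that kind. So all nearby sequences $(\xi_k)$ also lead into $\mathcal O$, from all nearby pairs $(x,u)$.

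By compactness of $\mathcal X$, there are $k_0$ and $p>0$ such that, from every $x\in\mathcal T$ with $g(x)\ne0$, the set $\mathcal O$ is entered within $k_0$ steps with probability at least $p$. By the Markov property, it is avoided for $k$ steps with probability at most $(1-p)^{\lfloor k/k_0\rfloor}$. This proves (ii).

Finally, for $x\in\mathcal T$ and small $\delta$, (2) gives
$$f(x)+\|F(x)\|^{1/2}\ \ge\ f(\rho(x))+\tfrac12\|F(x)\|^{1/2}\ \ge\ \min_Mf .$$
Apply (ii) to a sequence of balls shrinking to a global minimizer. Almost surely, the left side at $\hat x_k$ tends to $\min_Mf$. Hence $F(\hat x_k)\to0$ and $f(\rho(\hat x_k))\to\min_Mf$, which gives (iii) by compactness. ∎

Rule (8) adds one random scalar and one norm to each step of (1), and uses no restarts. The constants in (ii) depend on the problem, and no polynomial bound on them is claimed.

## V. EXAMPLES

### A. State reference generation for a synchronous machine

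The machine example of [1] minimizes $x^Tx$ subject to $x^TQx=y_{\rm ref}$ in $\mathbb R^3$, with $y_{\rm ref}>0$. The matrix $Q$ has eigenvalues $\kappa,0,-\kappa$. At a minimizer, the reduced Hessian for $f=\frac12x^Tx$ has eigenvalues $1$ and $2$, so Theorem IV.3 applies with two moves.

Here the moves are explicit. With $q_k=x_k^TQx_k$, iteration (1) reads
$$x_{k+1}=\alpha_kx_k+\frac{(1-2\alpha_k)q_k+y_{\rm ref}}{2\|Qx_k\|^2}\,Qx_k .$$
The coefficients
$$\alpha_0=0,\qquad \alpha_1=\frac{\kappa\,(q_1+y_{\rm ref})}{2\,(\|Qx_1\|^2+\kappa q_1)}$$
remove the components for the eigenvalues $0$ and $-\kappa$. The later steps, with $\alpha_k=1$, are Heron's square-root iteration on the remaining eigenline.

For the data of [1], namely $\kappa\approx0.1898$, $y_{\rm ref}=10$ and $x_0=(-1,1,1)$, one finds $\alpha_1\approx0.29$. The residuals are:

| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
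| $q_k-y_{\rm ref}$ | $10$ | $1.2$ | $3.4\cdot10^{-2}$ | $2.9\cdot10^{-5}$ | $2.2\cdot10^{-11}$ |

### B. Nearest point on an ellipse

Minimize $\frac12x^Tx$ subject to $x_{[1]}^2/4+(x_{[2]}-\frac12)^2=1$. With $x=(2\cos\theta,\frac12+\sin\theta)$,
$$x^Tx=\tfrac{17}4+\sin\theta-3\sin^2\theta .$$
There are four KKT points, all nondegenerate: the global minimizer $(0,-\frac12)$, a local minimizer $(0,\frac32)$ with $\lambda_1=\frac58$, and two maximizers.

For every constant $\alpha\in(0,1)$ the local minimizer attracts nearby points, because the linearized iteration there has eigenvalues $0$ and $1-\frac58(1-\alpha)$. Since $d=1$, all four KKT points are coupled. By Theorem IV.7, every other feasible point can be steered to $(0,-\frac12)$. By Theorem IV.10, rule (8) finds this point almost surely.

## VI. CONCLUSIONS

The interpolation coefficient gives full control over the limit of the iteration of [1]. For a generic problem with a connected feasible set, finitely many moves select a global minimizer and give quadratic convergence to it. Locally, $n-m$ moves suffice, and neither this number nor the order two can be improved in general. On a compact connected feasible set, random coefficients find the global minimum almost surely.

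It remains open whether Theorem IV.9 holds when Hessian eigenvalues are repeated or zero. Another question is for which classes of constraints rule (8) has a moderate expected running time.
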